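\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Girth and spectral convergence of infinite Cayley graphs: polynomial lower bounds, non-semicircular limits, and planar maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral measure of a regular graph of girth $g$ lies within Kolmogorov distance $O(1/g)$ of the Kesten-McKay distribution. We show that for infinite Cayley graphs the worst case is indeed polynomial in the girth. For every even degree at least $4$ and every $g\geq 3$, we construct such a graph with girth at least $g$ and distance at least $g^{-C}$, where $C$ is an absolute constant. Hence no bounded girth forces the semicircle law for Cayley graphs of growing degree. For each fixed girth we also obtain a one-parameter family of non-semicircular limits, in $p$-Wasserstein distance for all finite $p$, whose moments count planar maps. The graphs come from random group presentations at density $1/2$. The corresponding questions for finite graphs are left open.
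\end{abstract}

\section{Introduction}

A regular graph without short cycles has nearly the same spectral measure as the regular tree. For fixed degree $q+1$ this is the theorem of McKay \cite{McKay}: as the girth tends to infinity, the normalized spectral measure $\mu(G)$ converges to the Kesten-McKay distribution $\mu_q$. For growing degree, Gong, Li and Liu \cite[Corollary 4.1]{GLL} prove convergence to the semicircle distribution $\mu_\infty$ in every Wasserstein distance $W_p$ with $p<\infty$, again provided that the girth tends to infinity; see also \cite[Proposition 3.7]{Frenkel}. Both statements make sense for finite graphs and for infinite vertex-transitive graphs. Their quantitative form is the bound
\begin{equation}\label{eq:classical}
d_K(\mu(G),\mu_q)=O(1/g)
\end{equation}
on the Kolmogorov distance for graphs of girth $g$. It goes back to McKay and to Li and Sol\'e \cite{LiSole}, see Sodin \cite[Proposition 3.4]{Sodin}.

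The proof of \eqref{eq:classical} uses only that the first $g-1$ moments of the two measures agree. Being the spectral measure of a graph is a much stronger condition, so two questions arise. Is the true error exponentially small in the girth? And for growing degree, does some fixed girth already force the semicircle law?

The examples known to us are consistent with a positive answer to both. The lower bounds that they give in \eqref{eq:classical} are exponentially small in $g$. The localized eigenvectors of \cite{GS,AGS} affect only an exponentially small proportion of the spectrum. Generalized polygons violate the semicircle law, but the finite regular ones have girth at most $12$ \cite{FeitHigman}. Examples of any girth would follow from the girth conjecture of Erd\H{o}s for regular graphs, see Remark \ref{rem:erdos}. The difficulty is visible in the identity on which \cite{GLL} is based,
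$$\int_{\mathbb R}X_{r,q}\,d\mu(G)=q^{-r/2}f_r,$$
where $X_{r,q}$ is a Chebyshev-type polynomial and $f_r$ is the number of closed non-backtracking walks of length $r$ per vertex. To move the measure, one needs nearly $q^{r/2}$ closed walks of some length $r$ at a typical vertex. These walks must not combine into any short cycle. They must also not combine into too many longer ones, or else the integral may come from an exponentially small mass outside $[-2,2]$.

In this paper, we answer both questions in the negative for Cayley graphs. In Section \ref{sec:rate} we prove that, for every even degree $q+1\geq4$ and every $g\geq3$,
$$g^{-C}\leq\sup_G d_K(\mu(G),\mu_q)\leq \frac{24}{g},$$
where $G$ ranges over the $(q+1)$-regular Cayley graphs of girth at least $g$ (Theorem \ref{thm:rate}). The constant $C$ does not depend on the degree, and the lower bound also holds in every $W_p$. So in this class the hypothesis of \cite{GLL} that the girth tends to infinity cannot be replaced by any fixed lower bound. In Section \ref{sec:limit} we identify limits that do occur. For each $g\geq3$ and small $\tau>0$, Cayley graphs of girth $g$ and growing degree can converge to a compactly supported law whose moments count planar $g$-angulations of girth $g$, with weight $\tau$ per face (Theorem \ref{thm:limit}). All our graphs are infinite, and we do not determine the best exponent $C$.

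The groups are obtained from about $\ell^{-C}q^{\ell/2}$ random relators of length $\ell$. This is the critical density $1/2$ of Gromov's model \cite{Gromov,Ollivier04}, above which the group collapses. Ollivier \cite{Ollivier05} estimates the exponential growth rate of $f_r$ at densities below $1/2$. Closer to the critical point, Duchin et al.\ \cite{Duchin} prove hyperbolicity for fixed $q$ and $q^{\ell/2-C\ell^{2/3}\log^{1/3}\ell}$ relators. Antoniuk, Friedgut and \L uczak \cite{AFL} prove it for $\ell=3$ and $q^{3/2-o(1)}$ relators. We need more relators than these results allow, and we need to count the trivial words without any exponential loss, uniformly in $q$ and $\ell$. Section \ref{sec:count} provides this count. It starts from Ollivier's device of ordering the relators of a van Kampen diagram by multiplicity \cite{Ollivier04}. Uniformity in $q$ comes from a concavity inequality, which shows that the relators of a large diagram with short boundary assemble into surfaces of small genus. Short cycles are then removed by the deletion method of Erd\H{o}s \cite{Erdos}.

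\section{Preliminaries}

Throughout, $q\geq3$ is odd, logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

\subsection{Spectral Measures and Chebyshev-type Polynomials}

Let $S$ be a set of $(q+1)/2$ \emph{generators}, and call the elements of $S\cup S^{-1}$ \emph{letters}. Let $\Gamma$ be a quotient of the free group on $S$, and let $G$ be its $(q+1)$-regular Cayley graph, with adjacency operator $A$. Write $f_r$ for the number of reduced words of length $r$ that are trivial in $\Gamma$, and put
$$a_r:=q^{-r/2}f_r .$$
Thus $a_0=1$, and the girth of $G$ is the least $r\geq1$ with $f_r>0$.

\begin{definition}[{\cite[Definition 2.4]{GLL}}]
The normalized spectral measure $\mu(G)$ is the compactly supported probability measure with $\int P\,d\mu(G)=\langle\mathbf 1_o,P(q^{-1/2}A)\mathbf 1_o\rangle$ for all polynomials $P$, where $o$ is any vertex.
\end{definition}

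The $r$-th moment of $\mu(G)$ is $q^{-r/2}$ times the number of all trivial words of length $r$. For the free group we get the Kesten-McKay distribution
$$d\mu_q(x)=\frac1{2\pi}\frac{(q+1)\sqrt{4-x^2}}{(q^{1/2}+q^{-1/2})^2-x^2}\mathbf 1_{|x|\leq2}\,dx .$$
As $q\to\infty$, its density tends uniformly to that of the semicircle distribution $\mu_\infty$.

Let $X_{r,q}(x)=U_r(x/2)-q^{-1}U_{r-2}(x/2)$, where $U_r$ is the Chebyshev polynomial of the second kind and $U_{-1}=U_{-2}=0$. For $r\geq1$ we have $|X_{r,q}|\leq2r$ on $[-2,2]$.

\begin{lemma}[{\cite{Friedman}, \cite[Lemma 2.2 and Theorem 2.1]{GLL}}]\label{lem:cheb}
The entries of $q^{r/2}X_{r,q}(q^{-1/2}A)$ count non-backtracking walks of length $r$. In particular $\int X_{r,q}\,d\mu(G)=a_r$. The $X_{r,q}$ are orthogonal in $L^2(\mu_q)$, with squared norm $1+q^{-1}$ for $r\geq1$.
\end{lemma}

The Kolmogorov distance $d_K$ is the uniform distance between distribution functions, while $W_1$ is their $L^1$ distance. The density of $\mu_q$ is at most $q(q+1)/(\pi(q-1)^2)<1$. Hence
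\begin{equation}\label{eq:WK}
W_p(\mu,\mu_q)\geq W_1(\mu,\mu_q)\geq\tfrac12 d_K(\mu,\mu_q)^2,\qquad p\in[1,\infty].
\end{equation}
The next lemma is the known bound \eqref{eq:classical}. Its uniformity in $q$ is checked in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:upper}
If $G$ has girth at least $g$, then $d_K(\mu(G),\mu_q)\leq24/g$.
\end{lemma}

\subsection{Van Kampen Diagrams}

Let $w_1,\dots,w_N$ be cyclically reduced words of length $\ell\geq3$, called \emph{relators}. A \emph{position} is a pair $p=(i,j)$ with $1\leq i\leq N$ and $1\leq j\leq\ell$. We write $w(p)$ for the $j$-th letter of $w_i$.

A \emph{van Kampen diagram} is a finite contractible planar $2$-complex whose directed edges are labelled by letters, opposite directions having inverse labels. Each face carries an index $i$ and an identification of its boundary path with $w_i$. So each side of a face carries a position. We write $M$ for the number of faces and $b$ for the length of the boundary word.

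A \emph{disc diagram} is a van Kampen diagram homeomorphic to a closed disc. Every van Kampen diagram is a tree-like union of disc diagrams, its \emph{disc components}, and of edges lying on no face, its \emph{bridges}. A \emph{spherical diagram} is a cell decomposition of the sphere labelled in the same way; it has $b=0$. A diagram is \emph{reduced} if no edge has two sides carrying the same position.

We use the following standard facts. A word is trivial in $\langle S\mid w_1,\dots,w_N\rangle$ if and only if it is the boundary word of a van Kampen diagram, and a diagram with the fewest faces is reduced \cite[Chapter V]{LS}. If $M/b$ is bounded over reduced van Kampen diagrams, the group is hyperbolic. If there is no reduced spherical diagram, the presentation complex is aspherical and the group is torsion-free \cite{Gersten}. Finally, we need Ollivier's version of the local-to-global principle of Gromov and Papasoglu.

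\begin{lemma}[{\cite[Proposition 9]{Ollivier07}, \cite[Lemma 8]{Duchin}}]\label{lem:localglobal}
Let $K\geq10^{10}$. Suppose that every reduced van Kampen diagram with $K^2/4\leq M\leq480K^2$ satisfies $b^2\geq2\cdot10^4\ell^2M$. Then every reduced van Kampen diagram with $M\geq K^2$ satisfies $b\geq\ell M/(10^4K)$.
\end{lemma}

\section{Random presentations at the critical density}\label{sec:count}

In this section $w_1,\dots,w_N$ are independent uniformly random cyclically reduced words of length $\ell\geq3$. We put
$$\kappa:=Nq^{-\ell/2},\qquad \Lambda:=\lceil\ell\log q\rceil\geq\max(\ell,4).$$

\begin{proposition}\label{prop:count}
There are an absolute constant $C_0$ and numbers $\varepsilon_\ell(b,M)>0$, independent of $q$ and $N$, such that
\begin{equation}\label{eq:eps}
\sum_{M\geq1}\varepsilon_\ell(b,M)<\infty\ \text{ for all }b,\qquad \sum_{M\geq1}\varepsilon_\ell(b,M)\leq\ell^{-6}\ \text{ for }b\leq2\ell,
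\end{equation}
and the following holds. If $\kappa\leq\ell^{-C_0}$, then on an event $\mathcal E$ of probability at least $1/2$:
\begin{itemize}
\item[(i)] There is no reduced spherical diagram, and every reduced van Kampen diagram satisfies $M\leq\Lambda^{32}b$.
\item[(ii)] Let $1\leq b\leq2\Lambda$ and $M\geq1$, and consider all reduced disc diagrams with these values of $b$ and $M$. The number of their boundary words, and the number of indices that occur in them, are both at most $\varepsilon_\ell(b,M)q^{b/2}$.
\end{itemize}
\end{proposition}

The difficulty is that a relator can occur many times in a diagram. We therefore apply the first moment method to systems of equations between distinct relators, and afterwards extract such systems from a diagram.

\subsection{Patterns and Their Weights}

\begin{definition}
A \emph{pattern} $P$ on a nonempty set $I$ of $n$ indices is a system of equations $w(p)=w(p')^{\pm1}$ between positions with index in $I$, closed under symmetry and transitivity. It \emph{holds} if the relators satisfy it. If it divides the $\ell n$ positions into $e$ classes, we put
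$$\delta(P):=2e-\ell n .$$
We call $n$ the \emph{size} of $P$. Two patterns are \emph{isomorphic} if they differ by a renaming of indices.
\end{definition}

Two kinds of patterns have short descriptions. An \emph{overlap} states that a given cyclic subword of a relator, of length at most $\ell$, equals another given cyclic subword or its inverse. A \emph{gluing} is a pattern whose classes have at most two elements, and which never declares two cyclically consecutive letters of a relator to be mutually inverse. A gluing identifies sides of $n$ polygons in pairs. The result is a compact surface $\Sigma$, possibly disconnected or non-orientable. Let $u(\Sigma)$ be the number of unglued sides, and let $h(\Sigma)$ be the sum of $2-\chi$ over the components, where $\chi$ is the Euler characteristic.

\begin{definition}
The \emph{complexity} $k(P)$ is the least $k\geq0$ such that $P$ is generated by at most $k$ overlaps, either alone or together with a gluing on $I$ that has $u+h\leq k$.
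\end{definition}

Overlaps of length one show that $k(P)\leq\ell n$. The following enumeration is proved in Appendix \ref{app:enum}.

\begin{lemma}\label{lem:enum}
There is an absolute constant $C_1$ such that the patterns of size $n$ and complexity $k$ fall into at most $\ell^{C_1n}(\ell n)^{(C_1-1)k}$ isomorphism classes.
\end{lemma}

Let $C_2>2C_1$ be a large absolute constant, to be fixed in Subsection \ref{sub:proof}. The constants $C$ in this section do not depend on it. Put $\lambda:=\ell^{C_2}$ and $C_0:=C_1+C_2+3$. Define the \emph{weight} of a pattern of size $n$ by
$$\omega(P):=\lambda^n(\ell n)^{-C_1k(P)}q^{-\delta(P)/2}.$$
Let $\mathcal E$ be the event that the weights of all patterns that hold sum to at most $1$.

\begin{lemma}\label{lem:first}
The expected number of patterns that hold in a given isomorphism class is at most $(2\kappa)^nq^{\delta/2}$. If $\kappa\leq\ell^{-C_0}$, then $\mathbf P(\mathcal E)\geq1/2$.
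\end{lemma}

\begin{proof}
Fill in the letters of $n$ reduced words in order. The first position of each class has at most $q$ possible values, or $q+1$ at the start of a word. The other positions are determined. So at most $(4/3)^nq^e$ tuples satisfy the pattern. There are at least $(q+1)q^{\ell-2}(q-1)\geq\frac89q^\ell$ cyclically reduced words, so the pattern holds with probability at most $2^nq^{e-\ell n}$. Its isomorphism class has at most $N^n$ members, which gives the first claim. By Lemma \ref{lem:enum}, the expected total weight is at most
$$\sum_{n\geq1}\sum_{k\geq0}(2\kappa\lambda\ell^{C_1})^n(\ell n)^{-k}\leq\frac32\sum_{n\geq1}\Big(\frac2{27}\Big)^n<\frac12 .$$
Markov's inequality gives the second claim.
\end{proof}

Since $\ell n\leq\ell^n$ and $C_2>2C_1$, a pattern with $\delta=0$ and complexity at most $2$ has weight greater than $1$. Therefore, on $\mathcal E$, the relators are distinct, and
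\begin{equation}\label{eq:noclosed}
\text{no gluing that holds has a closed component with }\chi\geq0 .
\end{equation}

\subsection{The Levels of a Diagram}

Fix a reduced disc or spherical diagram $D$. Let $m_i$ be the number of its faces with index $i$, and let $T=\max m_i$. The \emph{levels} of $D$ are the sets
$$I_t:=\{i:m_i\geq t\},\qquad 1\leq t\leq T.$$
Their sizes $n_t$ sum to $M$. Suppose that for each $t$ we choose a pattern $P_t$ on $I_t$ that holds. The \emph{loss} of this choice is
$$\Delta:=\frac12\Big(\sum_t\delta(P_t)-b\Big)\log q+C_1\log(\ell M)\sum_tk(P_t).$$
On $\mathcal E$ each $P_t$ has weight at most $1$, so
\begin{equation}\label{eq:product}
1\geq\omega(P_1)\geq\prod_t\omega(P_t)\geq\lambda^Mq^{-b/2}e^{-\Delta}.
\end{equation}
We give two choices with small loss. The first is efficient when $M$ is polynomial in $\ell$, and the second when $q$ is large.

Since the relators are cyclically reduced, $D$ has no vertex of degree one. An \emph{arc} is a maximal path whose inner vertices have degree two. If all vertices have degree two, the whole cycle counts as one arc. By Euler's formula, $D$ has at most $3M$ arcs. Each interior arc gives an overlap that holds.

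\begin{lemma}\label{lem:arcs}
There is a choice with $\Delta\leq6C_1M\log(\ell M)$.
\end{lemma}

\begin{proof}
Order the indices by decreasing $m_i$, and then the positions lexicographically. For a face $\varphi$, let $\alpha(\varphi)$ be the number of its sides whose opposite side carries an earlier position. Let $\beta(\varphi)$ be the number of interior arcs on its boundary. As $D$ is reduced,
$$\sum_\varphi\alpha(\varphi)=\frac{\ell M-b}2,\qquad\sum_\varphi\beta(\varphi)\leq6M .$$
For each $i\in I_1$ choose a face $\varphi_i$ of index $i$ uniformly at random. Let $P_t$ be generated by those interior arcs of the faces $\varphi_i$, $i\in I_t$, that have indices from $I_t$ on both sides. The set $I_t$ is an initial segment of the order. So for $i\in I_t$, each position counted by $\alpha(\varphi_i)$ is equivalent in $P_t$ to an earlier one. Hence
$$\delta(P_t)\leq\ell n_t-2\sum_{i\in I_t}\alpha(\varphi_i),\qquad k(P_t)\leq\sum_{i\in I_t}\beta(\varphi_i).$$
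The index $i$ lies in exactly $m_i$ levels. Summing over $t$ and averaging over the faces chosen, we get $\mathbb E\sum_t\delta(P_t)\leq b$ and $\mathbb E\sum_tk(P_t)\leq6M$. Some choice has loss at most the average.
\end{proof}

The second choice consists of the \emph{full patterns} $Q_t$, which contain all true equations between positions with index in $I_t$. For a generator $s$ occurring in $D$, list the positions $(i,j)$ with $i\in I_1$ and letter $s^{\pm1}$ by decreasing $m_i$, breaking ties once and for all. The place of a position in this list is its \emph{rank}. Let $x_1\geq x_2\geq\cdots$ be the corresponding values of $m_i$, followed by zeros, and let $z=\sum_{j\geq2}x_j$. We suppress their dependence on $s$. Let $b_s$ be the number of boundary edges labelled $s^{\pm1}$.

A side carrying the position of rank one lies on the boundary or is opposite to a different position. Thus
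\begin{equation}\label{eq:switch}
x_1\leq z+b_s .
\end{equation}
The contribution of $s$ to $\delta(Q_t)$ is $\mathbf 1_{t\leq x_1}-\sum_{j\geq2}\mathbf 1_{t\leq x_j}$. So for any function $\psi$ with $\psi(0)=0$,
\begin{equation}\label{eq:layer}
\sum_t\big(\psi(t)-\psi(t-1)\big)\delta(Q_t)=\sum_s\Big(\psi(x_1)-\sum_{j\geq2}\psi(x_j)\Big).
\end{equation}
In particular, $\psi(x)=x$ gives
\begin{equation}\label{eq:sumdelta}
\sum_t\delta(Q_t)=\sum_s(x_1-z)\leq b .
\end{equation}

\begin{lemma}\label{lem:surfaces}
Put $\eta:=2C_1\ell\log(\ell M)/\log q$. On $\mathcal E$, the full patterns have loss $\Delta\leq32C_1(b+\eta M)\log^2(\ell M)$.
\end{lemma}

\begin{proof}
\emph{Step 1: few sides have rank three or more.} The number of such sides in $D$ is $y:=\sum_s(z-x_2)$. From $\omega(Q_t)\leq1$ and $k(Q_t)\leq\ell n_t$ we get $\delta(Q_t)\geq-\eta n_t$. Apply \eqref{eq:layer} to the concave function $\psi(x)=x\log(eM/x)$. Its increments on $\{0,\dots,M\}$ lie in $[0,\log(eM)]$. So the left side of \eqref{eq:layer} is at least $-\eta M\log(eM)$. For each $s$, the inequality $\log(x_1/x_j)\geq1-x_2/x_1$ for $j\geq 2$ gives
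\begin{align*}
\sum_{j\geq2}\psi(x_j)-\psi(x_1)&=\sum_{j\geq2}x_j\log\frac{x_1}{x_j}+(z-x_1)\log\frac{eM}{x_1}\\
&\geq z-x_2+(z-x_1)\Big(\log\frac{eM}{x_1}-\frac{x_2}{x_1}\Big)\\
&\geq z-x_2-b_s\log(eM).
\end{align*}
The last step uses \eqref{eq:switch} and the fact that the large bracket lies in $[0,\log(eM)]$. Summing over $s$, we obtain
\begin{equation}\label{eq:y}
y\leq(b+\eta M)\log(eM).
\end{equation}

\emph{Step 2: the surfaces.} For each generator, pair its positions of rank one and two when both have index in $I_t$, with the sign given by their letters. This is a gluing on $I_t$ that holds. Let $\Sigma_t$ be its surface, and write $u_t=u(\Sigma_t)$ and $h_t=h(\Sigma_t)$. We obtain $Q_t$ by adding one overlap for each position of rank at least three. These positions are unglued, so $k(Q_t)\leq u_t+h_t$. By \eqref{eq:switch},
\begin{equation}\label{eq:u}
\sum_tu_t=\sum_s(x_1-x_2)+y\leq b+2y .
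\end{equation}

\emph{Step 3: their Euler characteristics.} A surface made of $n$ polygons with $\ell$ sides each, with $u$ unglued sides and $V^\circ$ interior vertices, has
\begin{equation}\label{eq:euler}
\chi=V^\circ+u/2-(\ell/2-1)n .
\end{equation}
Call an interior vertex of $D$ \emph{good} if none of its edges has a side of rank at least three. At most $2y$ interior vertices are not good. At a good vertex every edge has one side of rank one and one of rank two. So a turn around it projects to one or more full turns around an interior vertex $v$ of $\Sigma_1$, and it contains a copy of every corner at $v$.

A corner of the polygon $i$ has exactly $m_i$ copies in $D$. Hence the number of good vertices over $v$ is at most the least $m_i$ among the polygons at $v$. This is the number of levels $t$ for which $v$ is an interior vertex of $\Sigma_t$. Therefore $\sum_tV^\circ(\Sigma_t)\geq V^\circ(D)-2y$. Applying \eqref{eq:euler} to each $\Sigma_t$ and to $D$, where $\chi(D)>0$, we find
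\begin{equation}\label{eq:chi}
\sum_t\chi(\Sigma_t)\geq-b/2-2y .
\end{equation}

By \eqref{eq:noclosed}, a closed component of $\Sigma_t$ has $\chi\leq-1$, so $2-\chi\leq-3\chi$. Any other component has $\chi\leq1$, so $2-\chi\leq4-3\chi$, and there are at most $u_t$ of these. Thus $h_t\leq4u_t-3\chi(\Sigma_t)$. Now \eqref{eq:u}, \eqref{eq:chi} and \eqref{eq:y} give
$$\sum_tk(Q_t)\leq16(b+y)\leq32(b+\eta M)\log(\ell M).$$
Together with \eqref{eq:sumdelta}, this proves the lemma.
\end{proof}

\subsection{Counting Diagrams and Removing Short Cycles}\label{sub:proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
We work on $\mathcal E$. Define
$$\Phi(b,M):=\min\{M\log(\ell M),\ M\log\ell+b\log^2(\ell M)\}.$$
Let $D$ be a reduced disc or spherical diagram with $M\leq\Lambda^{55}$. We claim that it admits a choice with loss at most $C\Phi(b,M)$. If $\log q\leq\ell^2$, then $\ell M\leq\ell^{166}$ and Lemma \ref{lem:arcs} suffices. If $\log q>\ell^2$, then
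$$\eta\log^2(\ell M)\leq C\frac{(\log\log q)^3}{\sqrt{\log q}}\leq C,$$
and we take the better of Lemmas \ref{lem:arcs} and \ref{lem:surfaces}. So by \eqref{eq:product}, the set $I_1$ of indices of $D$ carries a pattern $P_1$ that holds and satisfies
\begin{equation}\label{eq:key}
1\geq\omega(P_1)\geq\lambda^Mq^{-b/2}e^{-C\Phi(b,M)} .
\end{equation}

(i) Since $\log^2(\ell M)\leq C\Lambda$, taking logarithms in \eqref{eq:key} gives $C_2M\log\ell\leq CM\log\ell+C\Lambda b$. For $C_2$ large, it follows that
\begin{equation}\label{eq:iso}
M\leq\Lambda b\qquad\text{whenever }M\leq\Lambda^{55}.
\end{equation}
Summing over disc components extends \eqref{eq:iso} to reduced van Kampen diagrams.

Take $K=\Lambda^{25}$, so that $K\geq10^{10}$ and $480K^2\leq\Lambda^{55}$. For $K^2/4\leq M\leq480K^2$, inequality \eqref{eq:iso} gives $b^2\geq\Lambda^{48}M/4\geq2\cdot10^4\ell^2M$. By Lemma \ref{lem:localglobal} and \eqref{eq:iso}, every reduced van Kampen diagram has $M\leq\Lambda^{32}b$. Deleting one face of a reduced spherical diagram leaves a reduced van Kampen diagram with boundary length $\ell$. So the spherical diagram has at most $\Lambda^{33}+1$ faces, which contradicts \eqref{eq:iso} with $b=0$.

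(ii) By (i), these diagrams have $M\leq\Lambda^{55}$, so \eqref{eq:key} applies. The total weight of the patterns that hold is at most $1$. Hence at most $q^{b/2}\lambda^{-M}e^{C\Phi}$ sets $I_1$ occur. Each contains at most $M\leq e^\Phi$ indices.

Cut a boundary word at its starting point and at the ends of the arcs. This writes it as a product of at most $\min(b,4M)$ cyclic subwords of the words $w_i^{\pm1}$ with $i\in I_1$. So each set $I_1$ accounts for at most $(2M\ell^2+1)^{\min(b,4M)}\leq e^{12\Phi}$ boundary words. This proves (ii) with
$$\varepsilon_\ell(b,M):=\ell^{-C_2M}e^{C\Phi(b,M)} .$$

It remains to check \eqref{eq:eps}. Let $b\leq2\ell$. If $M\leq\ell^2$, then $\Phi\leq3M\log\ell$. If $M>\ell^2$, then $b\log^2(\ell M)\leq5\sqrt M\log^2M\leq CM$. In both cases $\Phi\leq CM\log\ell$, so the second part of \eqref{eq:eps} holds for $C_2$ large. The first part follows from $\Phi\leq M\log\ell+b\log^2(\ell M)$.
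\end{proof}

Let $3\leq g\leq\ell$. Call an index \emph{bad} if it occurs in a reduced disc diagram with boundary length less than $g$. The \emph{pruned group} is
$$\Gamma:=\langle S\mid w_i,\ i\text{ not bad}\rangle .$$

\begin{corollary}\label{cor:pruned}
On $\mathcal E$, at most $q^{(g-1)/2}$ indices are bad, and $\Gamma$ is infinite, torsion-free and hyperbolic. Its Cayley graph has girth at least $g$ and satisfies
$$f_\ell\geq N-q^{(g-1)/2},\qquad a_r\leq1\ \text{ for }0\leq r\leq2\ell .$$
\end{corollary}

\begin{proof}
By Proposition \ref{prop:count}(ii), the number of bad indices is at most $\ell^{-6}\sum_{b<g}q^{b/2}\leq q^{(g-1)/2}$. The relators are distinct, so the bound on $f_\ell$ follows.

Reduced diagrams of the pruned presentation are reduced diagrams of the original one. If a nonempty reduced word of length less than $g$ were trivial, its reduced diagram would have a disc component with boundary length less than $g$. The indices of that component would be bad, which is impossible. So the girth is at least $g$, and in particular $\Gamma$ is nontrivial. By Proposition \ref{prop:count}(i) it is hyperbolic and torsion-free, hence infinite.

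We prove $a_r\leq1$ by induction on $r$. Let $w$ be a trivial reduced word of length $r$, with $1\leq r\leq2\ell$. Let $c$ be a shortest nonempty trivial subword, of length $j$. It traces a simple cycle, so it bounds a reduced disc diagram. Hence there are at most $\ell^{-6}q^{j/2}$ choices for $c$. Deleting $c$ and cancelling, we can write $w=w'vcv^{-1}w''$, where $w'w''$ is reduced and trivial, of some length $r'<r$. There are $f_{r'}$ choices for $w'w''$, at most $r$ for the place of insertion, and at most $2q^{(r-r'-j)/2}$ for $v$. Summing over $j$ and $r'$ gives
$$a_r\leq2r^3\ell^{-6}\max_{r'<r}a_{r'}\leq16\ell^{-3}\leq1 .$$
This completes the induction.
\end{proof}

\section{The distance to the Kesten-McKay distribution}\label{sec:rate}

\subsection{A Criterion}

A lower bound on $a_\ell$ alone does not separate $\mu(G)$ from $\mu_q$, since $X_{\ell,q}$ is exponentially large outside $[-2,2]$. Upper bounds up to length $2\ell$ remove this obstacle.

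\begin{lemma}\label{lem:criterion}
Let $\ell\geq3$, and suppose that a Cayley graph $G$ has $a_r\leq1$ for all $r\leq2\ell$. Then
$$d_K(\mu(G),\mu_q)\geq\frac{a_\ell^2}{16\ell^2}.$$
\end{lemma}

\begin{proof}
We may assume $a_\ell>0$. By Lemma \ref{lem:cheb}, $q^\ell\int X_{\ell,q}^2\,d\mu(G)$ counts the pairs $(v,v')$ of reduced words of length $\ell$ that are equal in the group. If their longest common suffix has length $j$, then $v(v')^{-1}$ reduces to a trivial word of length $2\ell-2j$. That word and the suffix determine the pair. Hence
$$\int X_{\ell,q}^2\,d\mu(G)\leq\frac43\sum_{j=0}^\ell a_{2\ell-2j}\leq2\ell .$$
Put $H=4\ell/a_\ell$ and $Y=\max(-H,\min(H,X_{\ell,q}))$. On $[-2,2]$ we have $Y=X_{\ell,q}$, so $\int Y\,d\mu_q=0$. Since $|X_{\ell,q}-Y|\leq X_{\ell,q}^2/H$,
$$\int Y\,d\mu(G)\geq a_\ell-2\ell/H=a_\ell/2 .$$
The function $Y$ has at most $\ell$ intervals of monotonicity, so its total variation is at most $2H\ell$. Integration by parts gives $a_\ell/2\leq2H\ell\,d_K(\mu(G),\mu_q)$, which is the claim.
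\end{proof}

\subsection{The Polynomial Lower Bound}

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. For every odd $q\geq3$ and every $g\geq3$, there is a $(q+1)$-regular Cayley graph $G$ of an infinite torsion-free hyperbolic group, with girth at least $g$, such that
$$g^{-C}\leq d_K(\mu(G),\mu_q)\leq\frac{24}g$$
and $W_p(\mu(G),\mu_q)\geq g^{-C}$ for all $p\in[1,\infty]$.
\end{theorem}

\begin{proof}
Choose an absolute integer $\ell_0$ with $3^{\ell/4}\geq4\ell^{C_0}$ for all $\ell\geq\ell_0$. Take $\ell=\max(2g,\ell_0)$ and $N=\lfloor\ell^{-C_0}q^{\ell/2}\rfloor$. Fix an outcome in $\mathcal E$, and let $G$ be the Cayley graph of the pruned group. By Corollary \ref{cor:pruned},
$$a_\ell\geq\ell^{-C_0}-2q^{-\ell/4}\geq\tfrac12\ell^{-C_0},$$
and Lemma \ref{lem:criterion} gives $d_K(\mu(G),\mu_q)\geq\ell^{-2C_0-2}/64$. As $g\geq3$ and $\ell_0$ is absolute, this is at least $g^{-C}$. The bound on $W_p$ follows from \eqref{eq:WK} after enlarging $C$. The upper bound is Lemma \ref{lem:upper}.
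\end{proof}

\begin{remark}
If one of these groups is residually finite, then $G$ is a local limit of finite Cayley graphs. Some of them then have girth at least $g$ and Kolmogorov distance at least $g^{-C}/2$ from $\mu_q$. We do not know whether the groups are residually finite. In any case, a superpolynomial improvement of \eqref{eq:classical} for finite graphs would have to use a property that fails for some Cayley graphs.
\end{remark}

\section{Limit Laws at Bounded Girth}\label{sec:limit}

Since $C$ is independent of $q$, Theorem \ref{thm:rate} already gives Cayley graphs of girth at least $g$ and growing degree that do not converge weakly to $\mu_\infty$. We now take $\ell=g$ and compute the limit.

A \emph{rooted plane map} is a connected graph embedded in the plane, up to deformation, with a marked corner of the outer face. Let $\mathcal M_{g,b}$ be the set of rooted plane maps whose outer face has degree $b$, whose inner faces have degree $g$, and which have no cycle shorter than $g$. Write $|\mathfrak m|$ for the number of inner faces of a map $\mathfrak m$, and put
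$$Z_{g,b}(\tau):=\sum_{\mathfrak m\in\mathcal M_{g,b}}\tau^{|\mathfrak m|}.$$
Such maps are enumerated in \cite{BF,BG}. Without the girth condition, sums of this kind are the moments of the planar matrix models of \cite{BIPZ}.

\begin{theorem}\label{thm:limit}
For every $g\geq3$ there is $\tau_g>0$ such that the following holds for $0<\tau\leq\tau_g$.
\begin{itemize}
\item[(i)] There is a compactly supported probability measure $\nu_{g,\tau}$ with $\int x^b\,d\nu_{g,\tau}=Z_{g,b}(\tau)$ for all $b\geq 0$. Its moments of order less than $g$ are those of $\mu_\infty$, and its $g$-th moment exceeds that of $\mu_\infty$ by at least $\tau$.
\item[(ii)] For all large odd $q$ there is a $(q+1)$-regular Cayley graph $G_q$ of an infinite hyperbolic group, with girth exactly $g$, such that for all $p\in[1,\infty)$,
$$W_p(\mu(G_q),\nu_{g,\tau})\to0\quad\text{as }q\to\infty .$$
\end{itemize}
\end{theorem}

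Fix $\ell=g$, put $\tau_g:=\min(g^{-C_0},\frac12\cdot12^{-g/2})$, and take $N=\lfloor\tau q^{g/2}/(2g)\rfloor$. There are at most $12^E$ rooted plane maps with $E$ edges \cite{Tutte}, and a map in $\mathcal M_{g,b}$ has $E=(g|\mathfrak m|+b)/2$. Hence
\begin{equation}\label{eq:growth}
Z_{g,b}(\tau)\leq2\cdot12^{b/2}.
\end{equation}
Let $R_b$ be the number of words of length $b$, reduced or not, that are trivial in the pruned group. In the next two lemmas $q\to\infty$, and implied constants may depend on everything except $q$. A statement holds \emph{typically} if the probability that $\mathcal E$ occurs and the statement fails tends to zero. A diagram is \emph{generic} if different edges carry different generators.

\begin{lemma}\label{lem:lower}
For $\mathfrak m\in\mathcal M_{g,b}$, let $L(\mathfrak m)$ be the number of generic diagrams of the unpruned presentation with underlying map $\mathfrak m$. Then $q^{-b/2}L(\mathfrak m)\to\tau^{|\mathfrak m|}$ in probability. Moreover, for every $\epsilon>0$, typically $q^{-b/2}R_b\geq Z_{g,b}(\tau)-\epsilon$.
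\end{lemma}

\begin{proof}
Let $\mathfrak m$ have $M$ inner faces and $E$ edges. By the girth condition, its inner faces are bounded by distinct simple $g$-cycles. So in a generic diagram they have distinct indices. There are $(1+o(1))q^E$ generic edge labellings. Each face can be read in $2g$ ways, and there are $(1+o(1))q^g$ cyclically reduced words. Thus
$$\mathbb EL(\mathfrak m)=(1+o(1))q^E(2gNq^{-g})^M=(1+o(1))\tau^Mq^{b/2}.$$

Consider a set of $j\geq1$ inner faces. The edges with exactly one side in this set form a nonempty subgraph with even degrees, which contains a cycle. So these faces have at least $(gj+g)/2$ edges in total. If a second generic diagram shares exactly these $j$ indices with a first one, then that many of its edge labels are determined up to $O(1)$ choices. The expected number of such pairs is therefore
\begin{equation}\label{eq:pairs}
O\big(q^{b/2}\cdot q^{E-(gj+g)/2}\cdot q^{-g(M-j)/2}\big)=O(q^{b-g/2}).
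\end{equation}
Diagrams with disjoint index sets occur independently. Hence $\mathrm{Var}\,L(\mathfrak m)=o(q^b)$, and the first claim follows.

Let $L_i$ count the generic diagrams on $\mathfrak m$ that use the index $i$. By \eqref{eq:pairs}, $\mathbb E\sum_iL_i^2=O(q^{b-g/2})$. On $\mathcal E$, Corollary \ref{cor:pruned} and the Cauchy-Schwarz inequality give
$$\sum_{i\text{ bad}}L_i\leq q^{(g-1)/4}\Big(\sum_iL_i^2\Big)^{1/2}.$$
The right side has expectation $O(q^{b/2-1/4})$. So pruning typically removes a negligible number of generic diagrams.

Finally, on $\mathcal E$ a generic diagram on a map in $\mathcal M_{g,b}$ is determined by its boundary word. Indeed, two of them with the same boundary word define a map from the sphere to the presentation complex. This map is null-homotopic by Proposition \ref{prop:count}(i), so the two diagrams have the same cellular $2$-chain. They therefore use the same indices with the same orientations. Each generator in the diagram labels exactly two sides of these polygons and the outer face, so the gluing is determined. Summing over a large finite subset of $\mathcal M_{g,b}$ proves the second claim.
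\end{proof}

\begin{lemma}\label{lem:upperlimit}
For every $b\geq1$ and $\epsilon>0$, typically $q^{-b/2}R_b\leq Z_{g,b}(\tau)+\epsilon$.
\end{lemma}

\begin{proof}
Let $R^\circ_b$ count the words of length $b$ that bound a reduced disc diagram of the pruned presentation. Let $Z^\circ_{g,b}(\tau)$ be the part of $Z_{g,b}(\tau)$ that comes from maps bounded by a simple cycle. We first show that typically
\begin{equation}\label{eq:disc}
q^{-b/2}R^\circ_b\leq Z^\circ_{g,b}(\tau)+\epsilon .
\end{equation}
A cycle shorter than $g$ in such a diagram would enclose a bad index, so the underlying map lies in $\mathcal M_{g,b}$. By Proposition \ref{prop:count}(ii) and \eqref{eq:eps}, there is $K$, independent of $q$, such that for large $q$ the diagrams with more than $K$ faces give at most $\epsilon q^{b/2}/3$ words. Generic diagrams with at most $K$ faces are counted by Lemma \ref{lem:lower}. It remains to treat the non-generic ones.

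By Lemma \ref{lem:first} and Markov's inequality, typically no pattern of size at most $K$ with $\delta<0$ holds, and at most $q^{b/2-1/4}$ such patterns with $\delta\leq b-1$ hold. A given index set supports $O(1)$ disc diagrams with at most $K$ faces. So it suffices to show that a reduced disc diagram with $\delta(Q_1)\geq b$ and all $\delta(Q_t)\geq0$ is generic.

For such a diagram, \eqref{eq:sumdelta} forces $\delta(Q_t)=0$ for $t\geq2$, and equality in \eqref{eq:switch} for every $s$. Suppose that $T\geq2$. A generator occurring at least twice in the relators of $I_T$ has $x_1=x_2=T$, and so $x_3=b_s=0$. Since $\delta(Q_T)=0$, every generator occurring in these relators is of this kind. The faces with index in $I_T$ then share edges only with each other and have no boundary edge. This is impossible in a disc, so $T=1$. Now $z+b_s=1$ for every $s$, which says that $s$ labels exactly one edge. This proves \eqref{eq:disc}.

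The \emph{outline} of a van Kampen diagram is the rooted plane map formed by its boundary edges. It consists of bridges and of the cycles bounding the disc components. There are finitely many outlines of boundary length $b$, and
$$R_b\leq\sum_{\text{outlines}}(q+1)^{\#\text{bridges}}\prod_{\text{cycles }c}R^\circ_{|c|},\qquad Z_{g,b}(\tau)=\sum_{\text{outlines}}\ \prod_{\text{cycles }c}Z^\circ_{g,|c|}(\tau).$$
As $b=2\cdot\#\text{bridges}+\sum_c|c|$, the lemma follows from \eqref{eq:disc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We have $\mathbf P(\mathcal E)\geq1/2$. By Lemmas \ref{lem:lower} and \ref{lem:upperlimit} and a diagonal argument, we can choose an outcome in $\mathcal E$ for each large odd $q$ so that $q^{-b/2}R_b\to Z_{g,b}(\tau)$ for every $b$. Let $G_q$ be the Cayley graph of the pruned group. For large $q$ we have $N>q^{(g-1)/2}$, so its girth is exactly $g$ by Corollary \ref{cor:pruned}.

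The moments of $\mu(G_q)$ converge to $Z_{g,b}(\tau)$. By tightness these limits are the moments of a probability measure $\nu_{g,\tau}$, which is compactly supported by \eqref{eq:growth}. Convergence in moments to such a measure implies convergence in $W_p$ for all finite $p$ \cite[Lemma 2.8]{GLL}.

The maps without inner faces are plane trees, and they contribute the moments of $\mu_\infty$. In any other map the boundary of the outer face contains a cycle, so $b\geq g$. For $b=g$, the single $g$-gon contributes $\tau$. This proves the remaining part of (i).
\end{proof}

\begin{remark}\label{rem:erdos}
Fix $k$, and suppose that finite $(q+1)$-regular graphs of girth greater than $2k$ with $n=O(q^k)$ vertices exist for arbitrarily large $q$. Their spectral measures $\mu$ satisfy $\int X_{k,q}^2\,d\mu=1+q^{-1}$, and the largest eigenvalue alone contributes at least $q^k/n$. Weak convergence to $\mu_\infty$ would make the interval $[-3,3]$ contribute $1-o(1)$, so it cannot hold. Thus the girth conjecture of Erd\H{o}s, in this regular form, predicts that no bounded girth forces the semicircle law. Theorem \ref{thm:limit} establishes this prediction unconditionally for infinite Cayley graphs. We do not prove it for finite graphs.
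\end{remark}

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

\begin{proof}
Let $k=\lfloor(g-1)/2\rfloor$. The two measures have the same moments up to order $2k$. By the Chebyshev-Markov-Stieltjes inequalities \cite[Section 2.5]{Akhiezer}, their distribution functions differ at $x$ by at most the reciprocal of
$$B(x):=1+(1+q^{-1})^{-1}\sum_{r=1}^kX_{r,q}(x)^2 .$$
By monotonicity it suffices to consider $|x|\leq2$. The recurrence $X_{r+1,q}=xX_{r,q}-X_{r-1,q}$ holds for $r\geq2$. It shows that for all $r\geq1$,
$$X_{r,q}^2-xX_{r,q}X_{r+1,q}+X_{r+1,q}^2=(1+q^{-1})^2-x^2/q\geq(1-q^{-1})^2\geq\tfrac49 .$$
So $X_{r,q}^2+X_{r+1,q}^2\geq2/9$, and $B(x)\geq1+\lfloor k/2\rfloor/6\geq g/24$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:enum}}\label{app:enum}

\begin{proof}
There are at most $2n^2\ell^3$ overlaps on $n$ indices, and hence at most $(\ell n)^{4k}$ sets of at most $k$ overlaps. It remains to bound the number of isomorphism classes of gluings with $u+h\leq k$ by $\ell^{Cn}(\ell n)^{Ck}$. The sizes of the components and their values of $u+h$ can be chosen in at most $2^n2^{n+k}$ ways. So we may assume that the surface is connected. We use the standard reduction of a map to its scheme, compare \cite{CMS}.

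Consider a connected surface glued from $n$ polygons with $L$ sides in total, in which no interior vertex consists of a single corner. Gluings have this property by definition. Call a corner \emph{flat} if it belongs to an interior vertex with exactly two corners, and \emph{sharp} otherwise. If there are $c$ sharp corners, the number of vertices is at most $(L-c)/2+c/3+u$. The number of edges is $(L+u)/2$. Hence $\chi\leq n-c/6+u/2$, and
\begin{equation}\label{eq:sharp}
c\leq6n+3u-6\chi\leq6(n+k).
\end{equation}
If some polygon has no sharp corner, then $n\leq2$, and one pair of glued sides with its orientation determines the gluing. Otherwise the sharp corners cut the boundaries of the polygons into $c$ \emph{segments}. Each segment is a single unglued side or is glued as a whole to another segment.

Choose a spanning tree of the adjacency graph of the polygons, and number the polygons in depth-first order. The tree has at most $4^n$ shapes. Each tree edge is specified by a pair of sides and an orientation, in at most $2\ell^2$ ways. By \eqref{eq:sharp}, the sharp corners can be chosen in at most $2^n(2\ell)^{6(n+k)}$ ways. So these data take at most $\ell^{C(n+k)}$ values. Gluing the segments along the tree gives one polygon, whose sides we take to be the remaining segments.

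In this polygon, repeatedly fold together two adjacent sides whose common corner forms an interior vertex by itself. The folded pairs form a non-crossing partial matching of at most $c$ sides, for which there are at most $3^c$ choices. If no side remains, the gluing is determined. Otherwise we are left with one polygon with at most $\ell n$ sides. It yields the same surface, with the same $u$ and with no interior vertex consisting of a single corner.

By \eqref{eq:sharp} with $n=1$, this polygon has at most $6(1+k)$ sharp corners. Its gluing is determined by these corners and by the pairing and orientations of the resulting segments. If there is no sharp corner, one oriented pair of sides determines it. This leaves at most $(\ell n)^{C(1+k)}$ choices. Since $\ell n\leq\ell^n$, the total is at most $\ell^{Cn}(\ell n)^{Ck}$.
\end{proof}

\end{document}
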